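# The Noisy Laplacian in Any Dimension: a Wasserstein Law for Non-Linear Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which geometry the Laplacian of noisy manifold data recovers when the noise is not small. Let $\nu_x$ be the law of an observation given the clean point $x$, and suppose that each $\nu_x$ has Poincaré constant at most $\rho$. Below the threshold $1/\rho$, the noisy Laplacian approximates the Laplacian of the metric that the *Wasserstein distance* between the laws $\nu_x$ induces on the manifold. Under a reach condition, the error at eigenvalue $\lambda$ is $O(\sqrt{\rho\lambda})$ in operator norm, and this rate is optimal. The constant depends on neither the ambient dimension nor the noise amplitude. The noise may be unbounded, non-orthogonal, anisotropic and position dependent. As a consequence, we prove the conjecture of Kokot, Murad and Meilă on log-concave noise of growing dimension, with a necessary and sufficient condition. We also show that high-dimensional noise whose size or shape varies along the manifold changes the limiting geometry, and we compute the change.

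## 1. Introduction

This paper asks what Diffusion Maps [2] computes, at the population level, when the data lie far from the manifold that generated them. This is the usual situation in high dimension. Noise of standard deviation $\sigma$ in each of $D$ coordinates moves a point by about $\sigma\sqrt D$, which can exceed the diameter of the manifold even when $\sigma$ is tiny.

Existing theory for the Laplacian of a noisy distribution treats thin tubes. Kokot, Murad and Meilă [1] consider orthogonal noise of amplitude $r$, smaller than the reach, with the same law at every point. By comparison with the Sasaki metric, they recover the clean eigenvalues below a threshold of order $r^{-2}$, with relative error $O(r)$. They conjecture that, for log-concave noise, the error vanishes as the noise dimension grows. They leave position-dependent noise open. Related analyses [5, 6, 7] also require each observation to be close to its clean point. Results for high-dimensional noise [3, 4] concern finite kernel matrices, which are in a different regime (Section 5).

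**Contributions.** First, we prove a threshold theorem without a tube (Theorem 3.1). We regard the conditional laws $\nu_x$ as a submanifold of Wasserstein space. The low spectrum of the noisy Laplacian is the spectrum of that submanifold, and the only small parameter is the Poincaré constant of the noise. The rate is optimal, and an averaged Poincaré inequality is necessary for the conclusion (Proposition 3.3).

Second, we settle the conjecture of [1]. Take homogeneous log-concave noise of any bounded amplitude, orthogonal or additive. The eigenpairs converge to the clean ones if and only if the largest directional variance tends to zero (Corollary 4.2). Isotropic noise may have amplitude as large as $o(\sqrt{D/\log D})$.

Third, we identify the limit for noise that varies along the manifold. If the amplitude is $r(x)$, the induced metric $g_0$ is replaced by $g_0+dr\otimes dr$. A varying Gaussian covariance adds a Bures–Wasserstein term (Corollary 4.4).

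## 2. Notation and Background

Let $(\mathcal M,g)$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge1$, with distance $d_g$. Let $p$ be a probability measure on $\mathcal M$ with a smooth positive density. For each $x\in\mathcal M$, let $\nu_x$ be a probability measure on $\mathbb R^D$ with finite second moment. The data are generated by
$$X\sim p,\qquad Y\mid X\sim\nu_X,$$
and $\mu$ is the law of $Y$. We write $\nu f=\int f\,d\nu$ and $Tf(x)=\nu_xf$.

**Laplacian operators.** Let $\Delta_g\ge0$ be the operator of the form $\int|\nabla\phi|_g^2\,dp$ on $L^2(p)$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\phi_k$.

Let $\mathcal A$ be the algebra of bounded $C^1$ functions on $\mathbb R^D$ with bounded Lipschitz gradient. The lower semicontinuous envelope in $L^2(\mu)$ of $f\mapsto\int|\nabla f|^2d\mu$, $f\in\mathcal A$, is a closed quadratic form $\mathcal E_\mu$. Its operator $\Delta_\mu\ge0$ is the *noisy Laplacian*, with min–max values $\lambda_k(\mu)$. For a smooth positive density on a closed tube, this is the weighted Neumann Laplacian of [1].

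Functions of $X$ and functions of $Y$ both lie in $\mathcal H$, the $L^2$ space of the pair $(X,Y)$. Let $E_X$ and $E_Y$ be the orthogonal projections onto these two subspaces. We compare the resolvents
$$R_\mu(s)=(1+\Delta_\mu/s)^{-1}E_Y,\qquad R_g(s)=(1+\Delta_g/s)^{-1}E_X .$$
Both are positive contractions of $\mathcal H$. Closeness in norm controls eigenvalues and eigenfunctions at spectral scale $s$.

### 2.1. The Wasserstein Metric

Write $W_q$ for the $q$-Wasserstein distance on $\mathbb R^D$. We make two assumptions, with parameters $\rho,\tau>0$ and $\delta\ge0$.

**(P)** For all $x\in\mathcal M$ and $f\in\mathcal A$,
$$\operatorname{Var}_{\nu_x}(f)\le\rho\,\nu_x|\nabla f|^2 .$$

**(W)** For all $x,x'\in\mathcal M$,
$$\frac1{1+\delta}\cdot\frac{d_g(x,x')}{1+d_g(x,x')^2/\tau^2}\ \le\ W_2(\nu_x,\nu_{x'})\ \le\ (1+\delta)\,d_g(x,x').$$

When $\delta=0$, (W) says that $g$ is the metric induced by $W_2$, and that chords compare with arcs as they do for a submanifold of positive reach. The parameter $\delta$ lets us use an approximation of that metric. An elementary computation gives a sufficient condition for the lower bound, with $\tau^2=b/2a$:
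$$W_2\ge\max\{d_g-a\,d_g^3,\ b\,d_g\},\qquad a>0,\quad 0<b\le1.\tag{1}$$

The laws $\nu_x$ may overlap, and $\mathcal M$ need not be a subset of $\mathbb R^D$.

### 2.2. Horizontal and Vertical Energy

The following decomposition replaces the Sasaki splitting used in [1].

**Lemma 2.1.** *Suppose $W_2(\nu_x,\nu_{x'})\le d_g(x,x')$ for all $x,x'$. For $f\in\mathcal A$, the function $Tf$ is Lipschitz, and $|\nabla Tf(x)|^2\le\nu_x|\nabla f|^2$ wherever $Tf$ is differentiable. At such points define, for $\xi\in T_x\mathcal M$,*
$$
\begin{aligned}
N_x(f,\xi)^2&=\nu_x|\nabla f|^2-2\langle\nabla Tf(x),\xi\rangle+|\xi|^2\\
&=\big(\nu_x|\nabla f|^2-|\nabla Tf(x)|^2\big)+|\nabla Tf(x)-\xi|^2 .
\end{aligned}
$$
*Then $N_x$ is a seminorm in the pair $(f,\xi)$, and*
$$N_x(f,0)=\|\nabla f\|_{L^2(\nu_x)},\qquad N_x(0,\xi)=|\xi|,\qquad|\nabla Tf(x)-\xi|\le N_x(f,\xi).$$

The term in parentheses is the vertical energy of $f$: the energy that does not contribute to moving its conditional mean.

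## 3. Spectral Analysis of the Noisy Laplacian

### 3.1. The Low Spectrum

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(\mathcal M,g,p)$ and $\tau$.

**Theorem 3.1** (Wasserstein law). *Under (P) and (W), for every ambient dimension $D$ and every $s\ge1$,*
$$\|R_\mu(s)-R_g(s)\|\le C\big(\delta+\sqrt{\rho s}\big).$$

**Corollary 3.2.** *Let $k\ge1$ and $\varepsilon_k=\delta+\sqrt{\rho\lambda_k}\le c$. Then $\lambda_0(\mu),\dots,\lambda_k(\mu)$ are eigenvalues of $\Delta_\mu$, and*
$$|\lambda_k(\mu)-\lambda_k|\le C\varepsilon_k\lambda_k .$$
*Let $\Pi_k(\mu)$ and $\Pi_k$ be the projections in $\mathcal H$ onto the eigenfunctions of $\Delta_\mu$ and $\Delta_g$ with index less than $k$. If $\lambda_{k-1}<\lambda_k$, then*
$$\|\Pi_k(\mu)-\Pi_k\|\le C\varepsilon_k\frac{\lambda_k}{\lambda_k-\lambda_{k-1}}.$$
*For $0<t\le1$, the diffusion operators satisfy*
$$\|e^{-t\Delta_\mu}E_Y-e^{-t\Delta_g}E_X\|\le C\big(\delta+\sqrt{\rho/t}\big).$$

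One half of Theorem 3.1 follows by averaging over the noise. The difficulty is the other half. Given a function $\phi$ on $\mathcal M$, we need a function of $Y$ that is close to $\phi(X)$ and has nearly the same energy. There is no projection onto $\mathcal M$ to compose with. Even in a tube of varying width, the nearest-point projection gives the wrong energy.

We build this function from optimal transport potentials. Under (P), the distances $W_1$ and $W_2$ agree to second order. Hence a 1-Lipschitz Kantorovich potential acts as a nearly linear coordinate on a long, thin cylinder in $\mathcal M$. We regularize these potentials and glue them with a partition of unity of resolution $\sqrt\rho$. No step depends on $D$. The proof is in Appendix B.

### 3.2. Sharpness

**Proposition 3.3.**

1. *Let $\mathcal M\subset\mathbb R^D$ carry its induced metric $g$, and let $\nu_x=\mathcal N(x,\rho I)$. Then $\|R_\mu(s)-R_g(s)\|\ge c\sqrt{\rho s}$ for $1\le s\le1/\rho$.*
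2. *For any family $\nu_x$, any metric $g$, and any $f$ in the domain of $\mathcal E_\mu$,*
$$\mathbb E\operatorname{Var}\big(f(Y)\mid X\big)\le\|R_\mu(s)-R_g(s)\|\,\big(\|f\|^2+\mathcal E_\mu(f)/s\big).$$

By the first part, the rate in Theorem 3.1 is attained on every manifold and at every scale below the threshold. By the second, the conclusion forces an averaged form of (P).

The threshold is also sharp for the ordered eigenvalues. In the Gaussian example, suppose that $\mathcal M\subset\mathbb R^{D_0}$. Each remaining coordinate is an eigenfunction with eigenvalue $1/\rho$, so $\lambda_k(\mu)\le1/\rho$ for all $k\le D-D_0$.

## 4. Noise Models

Let $(\mathcal M,g_0)$ be smoothly and isometrically embedded in $\mathbb R^D$, with reach at least $\tau_0$. The embedding may change with $D$. Consider
$$Y=X+r(X)Z,\qquad\mathbb E[Z\mid X]=0,\qquad\mathbb E[|Z|^2\mid X]=1,\tag{2}$$
with $r$ smooth and positive. We allow two kinds of noise.

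- **Additive:** $Z$ is independent of $X$.
- **Orthogonal:** $Z$ lies in the normal space at $X$, and its conditional law is invariant under parallel transport in the normal bundle. This is the factorization assumption of [1], without its restriction on the support.

Assume (P), and let $\sigma^2$ be the largest variance of any $\nu_x$ in any direction. Testing (P) on truncated linear functions gives $\sigma^2\le\rho$.

**Proposition 4.1.** *Model (2) satisfies (W) with*
$$g=g_0+dr\otimes dr .$$
*One can take $\delta=0$ for additive noise and $\delta=d\sigma^2/2\tau_0^2$ for orthogonal noise. The parameter $\tau$ depends only on $(\mathcal M,g_0)$, $\tau_0$ and the differential $dr$.*

### 4.1. Log-Concave Noise of Growing Dimension

Call a sequence of models *consistent* if $\|R_\mu(1)-R_{g_0}(1)\|\to0$. This is equivalent to convergence of every eigenvalue, and of the spectral projection associated with every clean eigenspace.

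**Corollary 4.2** (Log-concave noise). *In model (2), let $r$ be constant and let $Z$ be conditionally log-concave. Then (P) holds with $\rho\le C\min\{\sigma r,\sigma^2\log D\}$, and*
$$c\min\{\sigma^2,1\}\ \le\ \|R_\mu(1)-R_{g_0}(1)\|\ \le\ C\min\big\{\sqrt{\sigma r},\ \sigma\sqrt{\log D}\big\}.$$
*The constants depend only on $(\mathcal M,g_0,p)$ and $\tau_0$. In particular, a sequence with bounded $r$ is consistent if and only if $\sigma\to0$.*

For isotropic noise, $\sigma^2$ equals $r^2/D$ or $r^2/(D-d)$. Consistency therefore holds at every fixed amplitude, as conjectured in [1, Section 3.1]. It persists whenever $r=o(\sqrt{D/\log D})$.

Inside the reach, orthogonality gives a stronger eigenvalue bound, with the exact threshold.

**Proposition 4.3.** *Let the noise be orthogonal, with $r$ constant and $|Y-X|\le\bar r<\tau_0$ almost surely. Then, for every $k$ and with $g=g_0$,*
$$\min\Big\{\frac{\lambda_k}{1+d\sigma^2/\tau_0^2},\ \frac1\rho\Big\}\ \le\ \lambda_k(\mu)\ \le\ \Big(1+\frac{3d\sigma^2}{(\tau_0-\bar r)^2}\Big)\lambda_k .$$

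For isotropic log-concave noise, the relative error is thus $O(r^2/D)$ for all $\lambda_k\le cD/(r^2\log D)$.

### 4.2. Noise that Varies Along the Manifold

**Corollary 4.4.**

1. *In model (2), fix the function $r$ and let $\rho\to0$. The eigenvalues and spectral projections of $\Delta_\mu$ converge to those of $\Delta_g$, where $g=g_0+dr\otimes dr$.*
2. *Fix $\mathcal M\subset\mathbb R^{D_0}$ and let $\nu_x=\mathcal N(x,S_x/D)$ in $\mathbb R^D$, with $D\to\infty$. Suppose that $S_x$ is smooth, and that $S_x^{-1}$, $S_x$ and the derivatives of $S_x$ up to order four are uniformly bounded in operator norm. In an eigenbasis of $S_x$, with eigenvalues $s_a$, set*
$$g_D=g_0+\frac1{2D}\sum_{a,b}\frac{(dS)_{ab}^2}{s_a+s_b}.$$
*If $g_D$ converges uniformly to a smooth metric $g$, the same conclusion holds for this $g$.*

*In both cases, the limiting spectrum is the clean spectrum if and only if $g=g_0$.*

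The first part has a simple interpretation. In high dimension, one observation reveals its own noise level, so $r(x)$ acts as an additional coordinate. The noisy Laplacian sees the graph of $r$ over $\mathcal M$.

The effect also occurs at constant amplitude. Take the uniform unit circle, and let $S_\theta$ consist of $D/2$ blocks, each equal to $\operatorname{diag}(3,1)$ rotated by $\theta$. All the noise laws are rotations of one another. Yet $g=\frac32\,d\theta^2$, so each clean eigenvalue $k^2$ is replaced in the limit by $\frac23k^2$.

## 5. Discussion and Related Work

The tube radius in [1] plays two roles. It bounds the displacement of the data, and it sets the spectral gap of the noise. These quantities separate in high dimension. Theorem 3.1 shows that the gap governs the threshold, while the Wasserstein metric governs the geometry below it.

Comparing resolvents across different spaces is standard for thin domains [7, 8]. For channels of slowly varying width, Zwanzig [9] derived an approximate effective diffusivity. In our normalization it is $1/(1+r'^2)$, in agreement with Corollary 4.4. That formula becomes exact in high dimension, without slow variation.

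The closest abstract results belong to Gromov's theory of concentration [10]. Ozawa and Yokota [11] prove convergence of energies under concentration, assuming a uniform synthetic lower bound on Ricci curvature. Metric measure foliations [12, 13] relate a quotient metric to Wasserstein distances between fibres, which must be disjoint and equidistant. Our theorem needs no curvature bound on $\mu$ and no quotient map. It allows overlapping fibres and gives an optimal rate.

Metrics induced by $W_2$ on families of measures appear in [14, 15]. The gradient inequality in Lemma 2.1 is a form of Kuwada's duality [16] and of the Wasserstein–Cramér–Rao bound [14]. The easy half of our theorem uses the usual variance decomposition for mixtures; see [17]. The use of a nearly saturated Lipschitz function as a coordinate is borrowed from the almost-splitting argument of Cheeger and Colding [18].

Like [1], this paper concerns the population operator on a closed manifold. It gives no sample complexity. When the sample size is polynomial in $D$, kernel matrices see distances between independent noise draws, rather than optimally coupled ones. Suitable normalizations can then recover the clean geometry [3, 4]. Finally, our optimality claim is for the operator norm. Eigenvalues alone can converge faster, as Proposition 4.3 shows.

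# Appendix

## A. Extended Background

*Proof of Lemma 2.1.* Integrate Taylor's formula against an optimal coupling of $\nu_x$ and $\nu_{x'}$. This gives
$$|Tf(x')-Tf(x)|\le\|\nabla f\|_{L^2(\nu_x)}\,d_g(x,x')+\tfrac12\operatorname{Lip}(\nabla f)\,d_g(x,x')^2 ,$$
which proves the first assertions. Hence $N_x^2$ is a nonnegative quadratic form, and its square root is a seminorm. The last three properties follow from its two expressions. ∎

We apply $N_x$ to finitely many functions at a time, so it is defined for almost every $x$.

**Lemma A.1.** *Let $\nu,\nu'$ satisfy (P). Norms are taken with respect to $\nu$.*

1. *If $f$ is 1-Lipschitz, then $\operatorname{Var}_\nu f\le\rho$ and $\nu(f>\nu f+t)\le3e^{-t/\sqrt\rho}$.*
2. *If $f\in\mathcal A$, then, with $C$ universal,*
$$\|f-\nu f\|_4\le\sqrt{5\rho}\,\|\nabla f\|_4,\qquad\|\nabla f\|_4\le\|\nabla f\|_2+C\sqrt\rho\operatorname{Lip}(\nabla f).$$
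3. $W_2(\nu,\nu')^2\le W_1(\nu,\nu')^2+4\rho$.

*Proof.* Part 1 is the standard concentration consequence of (P) [19]. It extends from $\mathcal A$ to Lipschitz functions by truncation and mollification.

For part 2, put $u=f-\nu f$. Applying (P) to $u^2$ and to $u$ gives
$$\|u\|_4^4=\operatorname{Var}(u^2)+\|u\|_2^4\le5\rho\,\|u\|_4^2\|\nabla u\|_4^2 .$$
The second inequality follows from part 1, applied to multiples of $\pm|\nabla f|$.

For part 3, take a $W_1$-optimal coupling $(U,U')$. By Kantorovich duality, there is a 1-Lipschitz $f$ with $|U'-U|=f(U')-f(U)$ almost surely. This variable has mean $W_1$ and standard deviation at most $2\sqrt\rho$. Its second moment bounds $W_2^2$. ∎

We use two standard facts about a closed manifold. For $t\ge1$, a ball of radius $t\ell$ contains at most $Ct^d$ points of an $\ell$-separated set. Every ball $B$ of radius $R$ satisfies $\int_B|u-u_B|^2\le CR^2\int_B|\nabla u|^2$, where $u_B$ is the mean on $B$ [20]. Consequently, if $u$ has mean zero on $B(x,\ell)$, then
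$$\int_{B(x,t\ell)}u^2\le Ct^{d+2}\ell^2\int_{B(x,t\ell)}|\nabla u|^2 .\tag{3}$$
Integrals over $\mathcal M$ are taken with respect to $p$.

## B. Spectral Analysis

Put $\varepsilon=\delta+\sqrt{\rho s}$. Since both resolvents are contractions, we may assume that $\varepsilon$ is smaller than a suitable constant.

Replace $Y$ by $Y/(1+\delta)$. This preserves (P) and multiplies $\Delta_\mu$ by $(1+\delta)^2$, so it changes $R_\mu(s)$ by $O(\delta)$. We may therefore assume
$$c_0\,d_g\ \le\ (1-2\delta)\frac{d_g}{1+d_g^2/\tau^2}\ \le\ W_2\ \le\ d_g,\tag{4}$$
where $c_0>0$ depends only on $\tau$ and the diameter of $\mathcal M$.

We work at two scales,
$$\ell=K\sqrt\rho,\qquad h=\ell/\sqrt\varepsilon,$$
with the constant $K\ge1$ chosen in Lemma B.1. They satisfy
$$\rho\le\ell^2=\varepsilon h^2,\qquad h^2\le h^2s\le K^2\varepsilon.\tag{5}$$
Fix a maximal $\ell$-separated set $\{x_j\}\subset\mathcal M$.

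### B.1. A Partition of Unity on the Data Space

**Lemma B.1.** *For a sufficiently large constant $K$, there are positive functions $\chi_j\in\mathcal A$ such that*
$$\sum_j\chi_j=1,\qquad|\nabla\chi_j|\le2\chi_j/\ell,\qquad\nu_x\chi_j\le C\,w_j(x)^2,$$
*where $w_j(x)=e^{-c\,d_g(x,x_j)/\ell}$.*

*Proof.* Write $\nu_i=\nu_{x_i}$ and $d_{ij}=d_g(x_i,x_j)$. If $Kc_0\ge4$, then (4) and Lemma A.1 give, for $i\ne j$,
$$W_1(\nu_i,\nu_j)\ge c_0d_{ij}-2\sqrt\rho\ge c_0d_{ij}/2.$$
Choose 1-Lipschitz functions $f_{ij}=-f_{ji}$ with $\nu_jf_{ij}-\nu_if_{ij}=W_1(\nu_i,\nu_j)$. Define
$$A_i=\{y:\ f_{ij}(y)\le\nu_if_{ij}+c_0d_{ij}/8\ \text{ for all }j\ne i\}.$$
For $y\in A_i$ and $y'\in A_j$,
$$|y-y'|\ge f_{ij}(y')-f_{ij}(y)\ge c_0d_{ij}/4.\tag{6}$$
By concentration and the packing bound,
$$\nu_i(A_i^c)\le3\sum_{j\ne i}e^{-c_0Kd_{ij}/8\ell}\le C\sum_{n\ge1}n^de^{-c_0Kn/8}.$$
Fix $K$ so that this is at most $1/2$. The function $\operatorname{dist}(\cdot,A_i)$ has variance at most $\rho$ under $\nu_i$ and vanishes with probability at least $1/2$. Its mean is therefore at most $\sqrt{2\rho}$.

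Let $u_i$ be a mollification of $\operatorname{dist}(\cdot,A_i)/\ell$ with uniform error at most $1$, and set
$$\chi_j=e^{-u_j}\Big/\sum_ie^{-u_i}.$$
These functions lie in $\mathcal A$. The first two properties hold because each $u_i$ is $\ell^{-1}$-Lipschitz.

Given $x$, choose $x_i$ within distance $\ell$. Since $W_1(\nu_x,\nu_i)\le\ell$, we have $\nu_xu_i\le4$. Concentration then gives $\nu_xe^{u_i/2}\le C$. By (6), $u_i+u_j\ge c_0d_{ij}/4\ell-2$. Hence
$$\chi_j\le\min\{1,e^{u_i-u_j}\}\le e^{(u_i-u_j)/4}\le Ce^{u_i/2}e^{-c_0d_{ij}/16\ell}.$$
Integrating against $\nu_x$ finishes the proof. ∎

### B.2. Transport Potentials as Coordinates

**Lemma B.2.** *Use normal coordinates about a point $o\in\mathcal M$. Let $e$ be a coordinate unit vector, with coordinate vector field $\partial_e$, and let $b\perp e$ satisfy $|b|\le2h$. There is a 1-Lipschitz $f\in\mathcal A$ with $\operatorname{Lip}(\nabla f)\le1/h$ such that*
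$$\int_{-2h}^{2h}N_{b'+\theta e}(f,\partial_e)^2\,d\theta\le C\Big(\varepsilon h+\frac{|b-b'|^2}h\Big)$$
*for almost every $b'\perp e$ with $|b'|\le2h$.*

*Proof.* By (4) and (5), both $d_g$ and $W_2$ equal $1+O(\varepsilon)$ times the coordinate distance on $B(o,6h)$. Part 3 of Lemma A.1 and $\rho\le\varepsilon h^2$ give
$$W_1(\nu_{b-5he},\nu_{b+5he})\ge10h-C\varepsilon h.$$
By duality and truncation, there is a bounded 1-Lipschitz $f_0$ with
$$Tf_0(b-5he)=-5h,\qquad Tf_0(b+5he)\ge5h-C\varepsilon h.$$

Put $\zeta_\theta=b'+\theta e$ and $\gamma=\varepsilon h+|b-b'|^2/h$. For $|\theta|\le4h$,
$$d_g(\zeta_\theta,b\pm5he)\le(1+C\varepsilon)\sqrt{(5h\mp\theta)^2+|b-b'|^2}\le5h\mp\theta+C\gamma.$$
The function $Tf_0$ is 1-Lipschitz on $\mathcal M$. Comparing with both endpoints yields
$$Tf_0(\zeta_\theta)=\theta+O(\gamma),\qquad|\theta|\le4h.\tag{7}$$

Now define
$$f_1(y)=\inf_z\Big\{f_0(z)+\frac{|y-z|^2}{4h}\Big\},\qquad f(y)=\sup_z\Big\{f_1(z)-\frac{|y-z|^2}{2h}\Big\}.$$
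Both functions are bounded and 1-Lipschitz. By the Lasry–Lions theorem [21], this double convolution is $C^1$ with $h^{-1}$-Lipschitz gradient, in every dimension. The Lipschitz bounds also give $f_1\ge f_0-h$ and $f\le f_1+h/2$.

Let $|\theta|\le2h$. Integrate $f(y)\ge f_1(z)-|y-z|^2/2h$ against a $W_2$-optimal coupling of $\nu_{\zeta_\theta}$ and $\nu_{\zeta_{\theta+h}}$. This gives
$$Tf(\zeta_\theta)\ge Tf_0(\zeta_{\theta+h})-\tfrac32h-C\varepsilon h.$$
Likewise, integrate $f_1(y)\le f_0(z)+|y-z|^2/4h$ against an optimal coupling of $\nu_{\zeta_\theta}$ and $\nu_{\zeta_{\theta-2h}}$. This gives
$$Tf(\zeta_\theta)\le Tf_0(\zeta_{\theta-2h})+\tfrac32h+C\varepsilon h.$$
By (7), $Tf(\zeta_\theta)=\theta-h/2+O(\gamma)$.

Finally, $|\nabla f|\le1$ and $|\partial_e|_g^2\le1+C\varepsilon$, so
$$N_{\zeta_\theta}(f,\partial_e)^2\le2+C\varepsilon-2\frac{d}{d\theta}Tf(\zeta_\theta).$$
Integrating over $[-2h,2h]$ proves the lemma. ∎

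### B.3. Lifting Functions to the Data Space

**Proposition B.3.** *Let $\phi\in H^2(\mathcal M)$ and $Q=\varepsilon\|\nabla\phi\|^2+h^2\|\phi\|_{H^2}^2$. There is $F\in\mathcal A$ such that*
$$\int N_x(F,\nabla\phi(x))^2\,dp\le CQ,\qquad\|F(Y)-\phi(X)\|^2\le C\rho\,(\|\nabla\phi\|^2+Q).$$

*Proof.* **Local lifts.** Take a maximal $h$-separated set $\{o\}$, with normal coordinates about each of its points. Assign to each $j$ a point $o(j)$ within distance $h$ of $x_j$.

Let $v_o\in\mathbb R^d$ be the mean of the coordinate components of $\nabla\phi$ over $B(o,2h)$, and put $\xi_o=\sum_mv_o^m\partial_m$. Bounded overlap, the packing bound and the Poincaré inequality on balls give
$$\sum_oh^d|v_o|^2+\sum_j\ell^d|v_{o(j)}|^2\le C\|\nabla\phi\|^2,\qquad\sum_o\int_{B(o,2h)}|\nabla\phi-\xi_o|^2\le Ch^2\|\phi\|_{H^2}^2.\tag{8}$$

For each $o$, each direction $e_m$, and each $b\in\ell\mathbb Z^d\cap e_m^\perp$ with $|b|\le2h$, fix one function $f_{o,m,b}$ from Lemma B.2. In the chart at $o(j)$, let $b(j,m)$ be such a lattice point nearest to the projection of $x_j$ onto $e_m^\perp$. Define
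$$F_j=\sum_mv_{o(j)}^m\,f_{o(j),m,b(j,m)}+\text{constant},$$
choosing the constant so that $TF_j-\phi$ has mean zero on $B(x_j,\ell)$. Then
$$\operatorname{Lip}(F_j)+h\operatorname{Lip}(\nabla F_j)\le C|v_{o(j)}|.\tag{9}$$

**Accuracy of the local lifts.** Set
$$a_j(x)=N_x(F_j,\nabla\phi)^2+\ell^{-2}|TF_j(x)-\phi(x)|^2+\varepsilon|v_{o(j)}|^2.$$
We claim that
$$\sum_j\int_{B(x_j,t\ell)}a_j\le Ct^{3d+3}Q,\qquad t\ge1.\tag{10}$$

Consider the first term of $a_j$, and suppose that $t\ell\le h$. Then $B(x_j,t\ell)\subset B(o(j),2h)$. For each $m$, with $b=b(j,m)$, this ball lies in the cylinder
$$\{b'+\theta e_m:\ b'\perp e_m,\ |\theta|\le2h,\ |b'|\le2h,\ |b'-b|\le Ct\ell\}.$$
By Lemma B.2 and $\ell^2/h=\varepsilon h$, the integral of $N_x(f_{o,m,b},\partial_m)^2$ over this cylinder is at most $C(t\ell)^{d-1}t^2\varepsilon h$.

For given $o$ and $m$, there are at most $C(h/\ell)^{d-1}$ cylinders. The balls $B(x_j,t\ell)$ overlap at most $Ct^d$ times. The triangle inequality for $N_x$ therefore gives
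$$\sum_{j:\,o(j)=o}\int_{B(x_j,t\ell)}N_x(F_j,\xi_o)^2\le Ct^{2d+1}\varepsilon h^d|v_o|^2 .$$
Since $N_x(F_j,\nabla\phi)\le N_x(F_j,\xi_o)+|\nabla\phi-\xi_o|$, (8) yields
$$\sum_j\int_{B(x_j,t\ell)}N_x(F_j,\nabla\phi)^2\le Ct^{2d+1}Q.\tag{11}$$

If instead $t\ell>h$, then $t^2\varepsilon>1$. The bound $N_x(F_j,\nabla\phi)\le C|v_{o(j)}|+|\nabla\phi|$ and (8) show that the left side of (11) is at most $Ct^d\|\nabla\phi\|^2\le Ct^{d+2}Q$. Thus (11) holds for all $t\ge1$.

For the second term of $a_j$, use (3), (11) and $|\nabla(TF_j-\phi)|\le N_x(F_j,\nabla\phi)$. For the third, use (8). This proves (10). Summing (10) over integers $t$ against exponential weights gives
$$\int\sum_jw_ja_j\,dp\le CQ.\tag{12}$$

**Gluing.** Define $F=\sum_j\chi_jF_j\in\mathcal A$. Fix $x$, let $x_i$ be a nearest net point, and put $H_j=F_j-F_i$. Until the final integration, norms are taken with respect to $\nu_x$.

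Lemma 2.1, (5) and (9) give
$$\|\nabla H_j\|_2^2+\ell^{-2}|\nu_xH_j|^2+\rho\operatorname{Lip}(\nabla H_j)^2\le C(a_i+a_j).$$
Part 2 of Lemma A.1 upgrades this to
$$\ell^{-2}\|H_j\|_4^2+\|\nabla H_j\|_4^2\le C(a_i+a_j).\tag{13}$$

Since $F-F_i=\sum_j\chi_jH_j$, Lemma B.1 gives the pointwise bound
$$\ell^{-1}|F-F_i|+|\nabla(F-F_i)|\le3\sum_j\chi_j\big(\ell^{-1}|H_j|+|\nabla H_j|\big).$$
Square it, apply Jensen's inequality with weights $\chi_j$, and then apply Cauchy–Schwarz under $\nu_x$. Using $\|\chi_j\|_2\le(\nu_x\chi_j)^{1/2}\le Cw_j$ and (13), we obtain
$$\ell^{-2}\|F-F_i\|_2^2+\|\nabla(F-F_i)\|_2^2\le C\sum_jw_j(a_i+a_j)\le C\sum_jw_ja_j.$$
The last step uses $\sum_jw_j(x)\le C$ and $w_i(x)\ge c$.

We also have $N_x(F_i,\nabla\phi)^2\le a_i$. By (P) and (9), $\|F_i-\phi(x)\|_2^2\le C\rho|v_{o(i)}|^2+\ell^2a_i$. Hence
$$N_x(F,\nabla\phi)^2\le C\sum_jw_ja_j,\qquad\|F-\phi(x)\|_2^2\le C\rho\Big(|v_{o(i)}|^2+\sum_jw_ja_j\Big).$$
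Integrate in $x$, using (8) and (12). ∎

### B.4. Proofs of the Main Results

*Proof of Theorem 3.1.* Let $w\in\mathcal H$ be a unit vector, and define
$$J_\mu(f)=2\langle w,f\rangle-\|f\|^2-\frac1s\int|\nabla f|^2d\mu,\qquad J_g(\phi)=2\langle w,\phi\rangle-\|\phi\|^2-\frac1s\|\nabla\phi\|^2.$$
The variational formula for resolvents gives
$$\langle w,R_\mu(s)w\rangle=\sup_{f\in\mathcal A}J_\mu(f),\qquad\langle w,R_g(s)w\rangle=\max_{\phi\in H^1}J_g(\phi).$$
Passing to the lower semicontinuous envelope does not change the first supremum.

To bound that supremum from above, it suffices to consider $f$ with $J_\mu(f)\ge0$. For such $f$, $\int|\nabla f|^2d\mu\le s$. Thus (P) gives $\|f(Y)-Tf(X)\|\le\sqrt{\rho s}$. The map $T$ increases neither the norm nor, by Lemma 2.1, the energy. Therefore
$$J_\mu(f)\le J_g(Tf)+2\sqrt{\rho s}.$$

For the reverse inequality, take the maximizer $\phi=R_g(s)w$. The spectral theorem and elliptic regularity give
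$$\|\phi\|\le1,\qquad\|\nabla\phi\|^2\le s,\qquad\|\Delta_g\phi\|\le s,\qquad\|\phi\|_{H^2}\le Cs.$$
By (5), $Q\le C\varepsilon s$. Proposition B.3 supplies $F$ with
$$\|F-\phi\|\le C\sqrt{\rho s}\le C\varepsilon,\qquad\int N_x(F,\nabla\phi)^2dp\le C\varepsilon s.$$
Expand $N_x^2$ and integrate by parts on $\mathcal M$. This gives
$$\int|\nabla F|^2d\mu=\|\nabla\phi\|^2+2\langle F-\phi,\Delta_g\phi\rangle+\int N_x(F,\nabla\phi)^2dp\le\|\nabla\phi\|^2+C\varepsilon s.$$
Hence $J_\mu(F)\ge J_g(\phi)-C\varepsilon$.

We have shown that $|\langle w,(R_\mu(s)-R_g(s))w\rangle|\le C\varepsilon$ for every unit $w$. The difference is self-adjoint, so the theorem follows. ∎

*Proof of Corollary 3.2.* Take $s=\max\{1,\lambda_k\}\le C\lambda_k$. The top min–max values of the two resolvents are $(1+\lambda_j(\mu)/s)^{-1}$ and $(1+\lambda_j/s)^{-1}$. They differ by at most $C\varepsilon_k$, which gives the eigenvalue estimate.

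Since $R_g(s)$ is compact, the essential spectrum of $R_\mu(s)$ lies in $[0,C\varepsilon_k]$. The values with $j\le k$ are therefore eigenvalues. The relevant gap of $R_g(s)$ is at least $(\lambda_k-\lambda_{k-1})/4s$, so the Davis–Kahan theorem gives the projection estimate.

Finally, the diffusion operators are $\psi(R_\mu(1/t))$ and $\psi(R_g(1/t))$, where $\psi(u)=e^{1-1/u}$ and $\psi(0)=0$. This function extends from $[0,1]$ to an element of $C_c^\infty(\mathbb R)$, and so is operator Lipschitz. ∎

*Proof of Proposition 3.3.* Write $\eta=\|R_\mu(s)-R_g(s)\|$.

For part 1, Gaussian integration by parts and Cauchy–Schwarz give $\rho|\nabla Tf(x)|^2\le\operatorname{Var}_{\nu_x}f$ for $f\in\mathcal A$. Consequently,
$$\|f-Tf\|\ge\sqrt{\rho\lambda_k}\,|\langle f,\phi_k\rangle|,$$
and this extends to $L^2(\mu)$ by density. By Weyl's law, choose $k$ with $s\le\lambda_k\le Cs$. For $f=R_\mu(s)\phi_k$, we have $\|f-Tf\|\le\eta$ and $\langle f,\phi_k\rangle\ge c-\eta$. Thus $\eta\ge\sqrt{\rho s}\,(c-\eta)$. Since $\rho s\le1$, the claim follows.

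For part 2, put $w=f-Tf$. Then $R_g(s)w=0$ and $\langle w,f\rangle=\|w\|^2$. Testing the variational formula on multiples of $f$ gives
$$\eta\|w\|^2\ge\langle w,R_\mu(s)w\rangle\ge\frac{\|w\|^4}{\|f\|^2+\mathcal E_\mu(f)/s}.\qquad∎$$

## C. Proofs for the Noise Models

Reach at least $\tau_0$ implies that the second fundamental form satisfies $\|\mathrm{II}\|\le1/\tau_0$, and that $|x-x'|\ge\min\{2\tau_0,\frac2\pi d_{g_0}(x,x')\}$ [22]. Let $A_z$ be the shape operator of a normal vector $z$. For orthogonal noise $V=Y-X$ and an orthonormal tangent basis $(e_m)$,
$$\mathbb E\big[|A_V\xi|^2\mid X\big]=\sum_m\mathbb E\big[\langle V,\mathrm{II}(\xi,e_m)\rangle^2\mid X\big]\le\kappa|\xi|^2,\qquad\kappa=\frac{d\sigma^2}{\tau_0^2}.\tag{14}$$

*Proof of Proposition 4.1.* Separate the means, and apply the triangle inequality in $L^2$ to the centered parts. This gives
$$W_2(\nu_x,\nu_{x'})^2\ge|x-x'|^2+(r(x)-r(x'))^2.\tag{15}$$
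The right side is the squared chord of the graph of $r$, whose induced metric is $g$. Geodesics of this graph have curvature at most $\tau_0^{-1}+\|\nabla^2r\|_\infty$. Its chords are therefore at least $d_g-Cd_g^3$. They are also at least $|x-x'|\ge c\,d_g$. Thus (1) holds.

For additive noise, using the same $Z$ at both points gives equality in (15), so $W_2\le d_g$.

For orthogonal noise, parallel transport $Z$ along a curve $x_t$. The velocity of $x_t+r(x_t)Z_t$ is
$$(I-A_{V_t})\dot x_t+dr(\dot x_t)Z_t.$$
The two terms are orthogonal, and $V_t$ is centered. By (14), the mean square velocity is at most $(1+\kappa)|\dot x_t|_g^2$. Integrating along a minimizing $g$-geodesic gives $W_2\le\sqrt{1+\kappa}\,d_g\le(1+\kappa/2)\,d_g$. ∎

*Proof of Corollary 4.2.* A log-concave law on $\mathbb R^D$, $D\ge2$, with covariance $\Sigma$ has Poincaré constant at most $C(\operatorname{tr}\Sigma^2)^{1/2}$ by [23], and at most $C\|\Sigma\|\log D$ by [24]. Both constants are universal. Here $\|\Sigma\|=\sigma^2$ and $\operatorname{tr}\Sigma^2\le\sigma^2r^2$, which gives the bound on $\rho$.

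The upper estimate follows from Theorem 3.1 and Proposition 4.1, since $\delta\le C\sqrt\rho$ when $\rho\le1$. For $\rho>1$ it is trivial.

For the lower estimate, choose a unit vector $e$ in whose direction $\nu_{x_0}$ has variance $\sigma^2$. For additive noise, this variance is the same at every point. For orthogonal noise, parallel transport moves $e$ by at most $d_{g_0}(x,x_0)/\tau_0$, so the variance is at least $\sigma^2/4$ on $B(x_0,\tau_0/2)$. In both cases $f(y)=\langle e,y-\mathbb EY\rangle$ satisfies
$$\mathbb E\operatorname{Var}(f\mid X)\ge c\sigma^2,\qquad\|f\|^2+\mathcal E_\mu(f)\le C+\sigma^2 .$$
Apply part 2 of Proposition 3.3. ∎

*Proof of Proposition 4.3.* For $f\in\mathcal A$, split $\nabla f$ into its components $\nabla^\top f$ and $\nabla^\perp f$ tangent and normal to $\mathcal M$ at $x$. Since $r$ is constant, the velocity in the proof of Proposition 4.1 is tangent. Hence $|\nabla Tf|^2\le(1+\kappa)\,\nu_x|\nabla^\top f|^2$. Applying (P) within the normal space gives $\operatorname{Var}_{\nu_x}f\le\rho\,\nu_x|\nabla^\perp f|^2$. Thus
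$$\int|\nabla f|^2d\mu\ge\frac{\|\nabla Tf\|^2}{1+\kappa}+\frac{\|f-Tf\|^2}\rho .$$
This passes to $\mathcal E_\mu$ by lower semicontinuity. Imposing $Tf\perp\phi_0,\dots,\phi_{k-1}$ proves the lower bound.

For the upper bound, let $\pi$ be the nearest-point projection. Then $\phi(\pi Y)=\phi(X)$ and $\nabla(\phi\circ\pi)(Y)=(I-A_V)^{-1}\nabla\phi(X)$. For $|a|\le\bar r/\tau_0$,
$$(1-a)^{-2}\le1+2a+\frac{3a^2}{(1-\bar r/\tau_0)^2}.$$
Apply this to $A_V$ and take conditional expectations. The linear term vanishes, and (14) bounds the quadratic term. Min–max on the span of $\phi_0\circ\pi,\dots,\phi_k\circ\pi$, cut off outside the support of $\mu$, finishes the proof. ∎

*Proof of Corollary 4.4.* Part 1 follows from Proposition 4.1 and Corollary 3.2.

For part 2, (P) holds with $\rho=O(1/D)$. The Gaussian transport formula [25] is
$$W_2(\nu_x,\nu_{x'})^2=|x-x'|^2+\frac1D\operatorname{tr}\Big(S_x+S_{x'}-2\big(S_x^{1/2}S_{x'}S_x^{1/2}\big)^{1/2}\Big).$$
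Its infinitesimal metric is $g_D$ [25], so $W_2\le d_{g_D}$. By the Cauchy integral formula for the matrix square root, this function is bounded in $C^4(\mathcal M\times\mathcal M)$, uniformly in $D$. The identity
$$g_D-g_0=\frac1{2D}\int_0^\infty\operatorname{tr}\big(e^{-tS}\,dS\,e^{-tS}\,dS\big)\,dt$$
similarly bounds $g_D$ in $C^3$.

Along a unit-speed $g_D$-geodesic $x_t$, the function $W_2(\nu_{x_{-t}},\nu_{x_t})^2$ is even in $t$. It therefore equals $4t^2+O(t^4)$, uniformly in $D$. Together with $W_2\ge|x-x'|\ge c\,d_{g_D}$, this gives (1) for $g_D$ with uniform constants. Since $g_D\to g$, (W) holds for $g$ with a fixed $\tau$ and with $\delta\to0$. Apply Corollary 3.2.

In both parts, $g\ge g_0$. If the two spectra agree, Weyl's law shows that $g$ and $g_0$ have the same volume. This forces $g=g_0$. ∎
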